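\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{It's Not Rational, It's Totally Real: Ratios of Eigenvector Centralities, and Graph Spectral Radii of Size at Least Four.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Istrate, Bonchi\c{s} and Gatina showed that eigenvector centrality lies outside their class of rational centralities, because it takes irrational values. We determine which ratios it can produce. Finitely many positive numbers are proportional to the eigenvector centralities of some of the nodes of a connected graph if and only if their ratios are totally real algebraic numbers. Graphs of maximum degree at most $9$ suffice.

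The main ingredient is an undirected counterpart of Lind's theorem on Perron numbers: a real number $\lambda\geq4$ is the spectral radius of a finite simple graph if and only if it is an algebraic integer whose conjugates all lie in $[-\lambda,\lambda]$. Some restriction on $\lambda$ is necessary, and we leave the range $2<\lambda<4$ open. We give applications to equiangular lines and to pseudo-Anosov maps.
\end{abstract}

\section{Introduction}

Eigenvector centrality \cite{bonacich} gives each node of a connected network a score equal to the total score of its neighbors, divided by the spectral radius of the network. The scores are thus defined implicitly, unlike degree or betweenness, which are obtained by counting. In their study of coalitional representations of centralities, Istrate, Bonchi\c{s} and Gatina \cite{source} isolated the class of \textit{rational} centralities, which contains those induced by skill games with constant rational coefficients. Eigenvector centrality is not in this class: in the path on three nodes, the middle node is $\sqrt2$ times as central as the others. They asked for a larger class containing all the natural measures.

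Any such class has to accommodate the numbers that eigenvector centrality produces, so one needs to know what they are. There is one classical restriction. Adjacency matrices are symmetric and integral, so a ratio of two centralities is an algebraic number all of whose conjugates are real. For instance, no node is ever exactly $\sqrt[3]{2}$ times as central as another.

We show that \textbf{this is the only restriction on ratios of eigenvector centralities, even in networks of bounded degree.} Such networks have bounded spectral radius, and the ratios lie in the field that it generates. We therefore need to realize small numbers of arbitrarily high algebraic degree as \textit{exact} spectral radii. For directed multigraphs this inverse problem was solved by Lind \cite{lind}. For undirected graphs, Estes \cite{estes} proved that every totally real algebraic integer is an eigenvalue, but his theorem does not say which numbers can be the \textit{largest} eigenvalue. That question also governs the growth of systems of equiangular lines \cite{jp,jtyzz}. We answer it for all numbers $\lambda\geq4$.

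The results are organized as follows. We first prove that suitable local solutions of the eigenvector equation can be completed to finite networks (Theorem~\ref{closing}). From this we characterize the spectral radii $\lambda\geq4$ (Theorem~\ref{radius}) and, for each radius $\lambda>4$, the ratios of centralities that occur with it (Theorem~\ref{fixed}). We then show that all positive totally real ratios occur in graphs of maximum degree at most $9$ (Theorem~\ref{ratios}). Without a degree bound, one can also prescribe the subnetwork on which they occur (Theorem~\ref{induced}). This settles the part of the question in \cite{source} that concerns coefficients: the least field over which eigenvector centrality becomes rational is the field of all totally real numbers (Corollary~\ref{field}). Two geometric applications and some open problems follow.

The proof of Theorem~\ref{closing} is given in full in the Supplemental Material.

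\section{Preliminaries and Notations}

\noindent\textbf{Algebraic numbers.} An algebraic number is \textit{totally real} if all its conjugates are real. These numbers form a field $\Q^{tr}$. A \textit{weak Perron number} is an algebraic integer $\lambda>0$ whose conjugates all have absolute value at most $\lambda$.

Let $K\subset\Q^{tr}$ be a number field, with embeddings $\sigma_1=\mathrm{id},\sigma_2,\ldots,\sigma_d$. They map the algebraic integers of $K$ onto a lattice of full rank in $\R^d$. Hence $K$ contains an algebraic integer $\beta>0$ with $|\sigma_i(\beta)|<\beta$ for all $i\geq2$. We call such a $\beta$ \textit{dominant}. Only $\sigma_1$ fixes $\beta^2$, so $K=\Q(\beta)=\Q(\beta^2)$.

\medskip
\noindent\textbf{Graphs and eigenvector centrality.} Graphs are finite, simple and undirected, and $N(v)$ is the set of neighbors of $v$. The \textit{spectral radius} of a graph is the largest eigenvalue $\lambda$ of its adjacency matrix. We use the following parts of the Perron--Frobenius theorem, for a connected graph.
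\begin{itemize}
\item[-] All eigenvalues lie in $[-\lambda,\lambda]$. The eigenvalue $\lambda$ is simple, and it is the only one with a positive eigenvector.
\item[-] If $-\lambda$ is an eigenvalue then the graph is bipartite. In that case $-\lambda$ is simple, and its eigenvector is obtained from the positive one by changing signs on one side.
\end{itemize}
The entries of the positive eigenvector, normalized to sum to $1$, are the \textit{eigenvector centralities}. They lie in $\Q(\lambda)$, since $\lambda$ is simple. Every conjugate of $\lambda$ is again an eigenvalue, so \textit{a nonzero spectral radius is a totally real weak Perron number}.

We say that positive numbers $c_1,\ldots,c_h$ \textit{occur} in a connected graph if they are proportional to the eigenvector centralities of $h$ distinct nodes. The graph may have other nodes as well.

\medskip
\noindent\textbf{Rational centralities.} Let $E$ be a subfield of $\R$. A centrality is \textit{$E$-rational} on a class of graphs if, for every $n$, its values on the $n$-node graphs of the class are given by quotients of polynomials in the edge indicators, with coefficients in $E$. The rational centralities of \cite{source} are the case $E=\Q$.

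\section{Building Networks from Stars.}

An eigenvector with algebraic entries comes together with its conjugates, so we construct all of them at once. As in Lind's proof \cite{lind}, nodes will carry points of a lattice.

\begin{definition}
A \textbf{spectral tuple} is a tuple $(\lambda_1,\ldots,\lambda_d)$ of nonzero reals with distinct squares, such that $\prod_i(z-\lambda_i^2)\in\Z[z]$ and
\[
\lambda:=\lambda_1>\max\{4,|\lambda_2|,\ldots,|\lambda_d|\}.
\]
\end{definition}

Fix a spectral tuple. Let $D=\mathrm{diag}(\lambda_1,\ldots,\lambda_d)$ and
\[
\Lambda_0=\{(p(\lambda_1^2),\ldots,p(\lambda_d^2)):p\in\Z[z]\},\qquad \Lambda_1=D\Lambda_0 .
\]
Polynomials of degree less than $d$ suffice here, so the Vandermonde determinant shows that $\Lambda_0$ and $\Lambda_1$ are lattices of full rank in $\R^d$. Moreover $D\Lambda_s\subseteq\Lambda_{1-s}$ for $s\in\{0,1\}$. Let $V_s$ be the span of $\Lambda_s$ over $\Q$. Subscripts $1,\ldots,d$ on vectors denote coordinates.

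\begin{definition}
An \textbf{arc} is a pair $(x,y)\in\R^d\times\R^d$ with $x_1>0$ whose \textbf{ratio} $y_1/x_1$ lies in $(2/\lambda,\lambda/2)$. A \textbf{$k$-star} $(x;y^1,\ldots,y^k)$ consists of $k$ arcs $(x,y^1),\ldots,(x,y^k)$ such that
\[
y^1+\cdots+y^k=Dx .
\]
We call $x$ its center and $y^1,\ldots,y^k$ its leaves.
\end{definition}

The ratios in a star add up to $\lambda$, so $3\leq k<\lambda^2/2$.

\begin{definition}
A \textbf{rational arc} is an arc $(x,y)$ together with a \textbf{side} $s\in\{0,1\}$ such that $x\in V_s$ and $y\in V_{1-s}$. Its \textbf{reverse} is $(y,x)$ with side $1-s$. A \textbf{rational star} is a star made of rational arcs of one side. A finite multiset of rational arcs is \textbf{balanced} if every arc has the same multiplicity as its reverse.
\end{definition}

\begin{example}
Let $d=1$ and $\lambda=\sqrt{20}$. Take four stars of side $0$ with center $1$ and five leaves $\lambda/5$. Take also five stars of side $1$ with center $\lambda/5$ and four leaves $1$. Their arcs form a balanced multiset. One way of pairing the arcs with their reverses gives the graph $K_{4,5}$, whose spectral radius is $\sqrt{20}$.
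\end{example}

Our main technical result is that any rational arc can be balanced by stars.

\begin{theorem}\label{closing}
For every spectral tuple and every rational arc $e$ there are an integer $m\geq1$ and a finite multiset of rational stars whose arcs, together with $m$ copies of $e$, form a balanced multiset.
\end{theorem}

The proof is by contradiction. On each finer lattice, linear programming duality gives an antisymmetric function on arcs whose sums over stars are nonnegative. These functions have a limit defined on real arcs. Averaging over Gaussian values of the last $d-1$ coordinates reduces the limit to a one-dimensional problem, and forces it to vanish.

We use the theorem through the following lemma.

\begin{lemma}\label{extension}
Let $H$ be a connected graph in which every node $v$ has a side $s(v)$ and a vector $x(v)\in V_{s(v)}$ with $x(v)_1>0$. Suppose that for every $v$ the deficit
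\[
\delta(v)=Dx(v)-\sum_{u\in N(v)}x(u)
\]
lies in $V_{1-s(v)}$ and satisfies $\delta(v)_1\geq x(v)_1$. Then $H$ is an induced subgraph of a connected graph $G$, and $s,x$ extend to $G$ so that:
\begin{itemize}
\item[(a)] $x(v)_1>0$ and $\sum_{u\in N(v)}x(u)=Dx(v)$ at every node of $G$;
\item[(b)] each edge $uv$ of $G$ either carries the same sides and vectors as an edge of $H$, or joins opposite sides and has the property that $(x(u),x(v))$ is an arc.
\end{itemize}
In particular $G$ has spectral radius $\lambda$, and its eigenvector centralities are proportional to the numbers $x(v)_1$.
\end{lemma}

\begin{proof}
Put $j_v=\lfloor\delta(v)_1/x(v)_1\rfloor\geq1$. Then $e_v=(x(v),\delta(v)/j_v)$ has ratio in $[1,2)$, so it is a rational arc of side $s(v)$. Attach to $v$ exactly $j_v$ half-edges labeled $e_v$. Regard each rational star as a single node, carrying its center and its side, with one half-edge for each of its arcs.

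Apply Theorem~\ref{closing} to every $e_v$ and add suitable multiples of the resulting multisets. We get a positive number of copies of $H$ and finitely many stars, whose half-edge labels form a balanced multiset. Pair every half-edge with one that carries the reverse label. The result is a multigraph satisfying (a) and (b).

To make it simple, orient the new edges and number them $1,\ldots,\ell$. Take $2\ell+1$ layers, indexed by $\Z/(2\ell+1)\Z$, each containing a copy of all the nodes and old edges. For each $a$, let a copy of new edge $i$ run from layer $a$ to layer $a+i$. Properties (a) and (b) are preserved. The residues $\pm1,\ldots,\pm\ell$ are distinct and nonzero, so the graph is simple and every copy of $H$ is induced. Let $G$ be the component of one copy of $H$.
\end{proof}

\section{Spectral Radii of Networks.}

\begin{theorem}\label{radius}
A real number $\lambda\geq4$ is the spectral radius of a graph if and only if it is a totally real weak Perron number. The graph can be taken connected and bipartite.

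If $\lambda>4$, its spectrum can moreover be made to contain any given finite set $S$ of nonzero algebraic integers whose conjugates all lie in $[-\lambda,\lambda]$.
\end{theorem}

\begin{proof}
Necessity was noted in Section~2, and for $\lambda=4$ we can take $K_{4,4}$. Let $\lambda>4$. List without repetition the absolute values of the conjugates of the numbers in $\{\lambda\}\cup S$, beginning with $\lambda$. Their squares form a set of algebraic integers closed under conjugation, so the list is a spectral tuple.

Apply Lemma~\ref{extension} to a single node with side $0$ and vector $(1,\ldots,1)$. The resulting graph is connected and has spectral radius $\lambda$. By (a), the $i$-th coordinates form a nonzero eigenvector for $\lambda_i$. By (b) the graph is bipartite, so $-\lambda_i$ is an eigenvalue as well.
\end{proof}

\subsection{Limitations for Small Radii.}

By Kronecker's theorem, the totally real weak Perron numbers $\lambda\leq2$ are $2$ and the numbers $2\cos(\pi/n)$ with $n\geq3$. They are the spectral radii of cycles and paths. Just above $2$, however, the characterization is false.

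\begin{example}\label{small}
A \textbf{Salem number} is a real algebraic integer $\tau>1$ of degree at least $4$ that is conjugate to $1/\tau$, and whose remaining conjugates lie on the unit circle. For such a $\tau$, the other conjugates of $\tau+1/\tau+2$ lie in $(0,4)$. Hence
\[
\lambda_\tau=\sqrt{\tau+1/\tau+2}
\]
is a totally real weak Perron number. The Salem number $\tau=1.21639\ldots$, a root of $z^{10}-z^6-z^5-z^4+1$, gives $\lambda_\tau=2.0096\ldots$. By the classification of graphs of small spectral radius \cite{bn,ms}, the two least spectral radii above $2$ are $2.0065\ldots$ and $2.0107\ldots$. So this $\lambda_\tau$ is not a spectral radius.
\end{example}

\section{Universality of Eigenvector Centrality.}

We first determine the ratios that occur with a given spectral radius.

\begin{theorem}\label{fixed}
Let $\lambda>4$ be a totally real weak Perron number and let $F=\Q(\lambda^2)$. Positive numbers $c_1,\ldots,c_h$ occur in a connected graph of spectral radius $\lambda$ if and only if $c_i/c_1\in F\cup\lambda F$ for every $i$. The graph can be taken bipartite, with maximum degree less than $\lambda^2/2$.
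\end{theorem}

\begin{proof}
Scale so that $c_1=1$. Suppose that the numbers occur, and scale the positive eigenvector to match them. Its entries lie in $\Q(\lambda)$, so we are done if $\lambda\in F$. Otherwise $\Q(\lambda)$ has an automorphism with fixed field $F$ that sends $\lambda$ to $-\lambda$. It maps our vector to an eigenvector for $-\lambda$ that still has the entry $1$ at the first chosen node. By the Perron--Frobenius theorem each entry is either fixed or negated, and so lies in $F$ or in $\lambda F$.

For the converse, take the spectral tuple formed by the positive square roots of the conjugates of $\lambda^2$. The first coordinate identifies $V_0$ with $F$ and $V_1$ with $\lambda F$. Both sets are dense in $\R$. We can therefore find a finite sequence of positive numbers, taken alternately from $F$ and $\lambda F$, that contains $c_1,\ldots,c_h$ at distinct positions and has all consecutive ratios in $(2/3,3/2)$.

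Let $H$ be the path carrying the corresponding vectors, with alternating sides. Then $\delta(v)\in V_{1-s(v)}$ and $\delta(v)_1>(\lambda-3)x(v)_1>x(v)_1$, so Lemma~\ref{extension} applies. By (b) the resulting graph is bipartite, and every neighbor of a node is more than $2/\lambda$ times as central as the node itself. These ratios add up to $\lambda$, so all degrees are less than $\lambda^2/2$.
\end{proof}

Since the threshold $4$ does not depend on the algebraic degree of $\lambda$, one bound on the degrees of the nodes serves for all number fields.

\begin{theorem}\label{ratios}
For positive reals $c_1,\ldots,c_h$ the following are equivalent:
\begin{itemize}
\item[(i)] they occur in a connected graph;
\item[(ii)] they occur in a connected bipartite graph of maximum degree at most $9$;
\item[(iii)] all the ratios $c_i/c_1$ are totally real algebraic numbers.
\end{itemize}
\end{theorem}

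\begin{proof}
Clearly (ii) implies (i), and (i) implies (iii) by Section~2. Assume (iii). Let $K$ be the field generated by the ratios, and let $\beta\in K$ be dominant. Define $P_0=2$, $P_1=z$ and $P_{n+1}=zP_n-5P_{n-1}$. For $n\geq1$ the polynomial $P_n\in\Z[z]$ is monic, and
\[
P_n(2\sqrt5\cos\theta)=2\cdot5^{n/2}\cos n\theta .
\]
Choose an even $n$ so large that $2\cdot5^{n/2}>\beta$ and $2\sqrt5\cos(\pi/n)>4$. For each conjugate $\beta'$ of $\beta$, the equation $P_n(z)=\beta'$ has $n$ real roots, placed symmetrically about $0$. The largest is
\[
2\sqrt5\,\cos\Big(\frac1n\arccos\frac{\beta'}{2\cdot5^{n/2}}\Big),
\]
which increases with $\beta'$.

Let $\lambda$ be the largest root for $\beta'=\beta$. It is an algebraic integer, and each of its conjugates solves one of these equations. Hence $\lambda$ is a totally real weak Perron number, and $4<\lambda<2\sqrt5$. As $P_n$ is even, $\beta=P_n(\lambda)$ lies in $\Q(\lambda^2)$, so $K\subseteq\Q(\lambda^2)$. Theorem~\ref{fixed} now gives a bipartite graph with maximum degree less than $\lambda^2/2<10$.
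\end{proof}

If large degrees are allowed, the links among the chosen nodes can be prescribed too.

\begin{theorem}\label{induced}
Let $H$ be any graph, and let $c$ assign a positive totally real algebraic number to each of its nodes. Then $H$ is an induced subgraph of a connected graph whose eigenvector centralities on $H$ are proportional to $c$.
\end{theorem}

\begin{proof}
After adding a node of value $1$ adjacent to all others, we may assume that $H$ is connected. Let $K$ be the field generated by the values of $c$, with embeddings $\sigma_1=\mathrm{id},\ldots,\sigma_d$. Let $\lambda$ be a large integer multiple of a dominant element of $K$.

Since $K=\Q(\lambda^2)$, the numbers $\sigma_i(\lambda)$ form a spectral tuple, and both $V_0$ and $V_1$ equal the image of $K$ in $\R^d$. Give every node $v$ side $0$ and the vector $(\sigma_i(c(v)))_i$. For large $\lambda$ the hypotheses of Lemma~\ref{extension} hold.
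\end{proof}

We can now say how far the coefficients in the definition of rational centralities must be enlarged.

\begin{corollary}\label{field}
Eigenvector centrality is $E$-rational on connected graphs if and only if $E\supseteq\Q^{tr}$. The same equivalence holds on connected graphs of maximum degree at most $9$.
\end{corollary}

\begin{proof}
An $E$-rational centrality takes values in $E$. By Theorem~\ref{ratios}, $E$ then contains every positive element of $\Q^{tr}$, and hence all of $\Q^{tr}$. Conversely, all the values lie in $\Q^{tr}$, and every $E$-valued function on a set of $0/1$ vectors of a fixed length is given by a polynomial over $E$.
\end{proof}

\section{Two Applications: Equiangular Lines and Stretch Factors.}

For $0<\alpha<1$, let $N_\alpha(n)$ be the largest number of lines through the origin of $\R^n$ with pairwise angle $\arccos\alpha$. Put $\lambda=(1-\alpha)/(2\alpha)$. Jiang, Tidor, Yao, Zhang and Zhao \cite{jtyzz} proved the following dichotomy. If some graph has spectral radius $\lambda$, and $k$ is the least number of nodes of such a graph, then $N_\alpha(n)=\lfloor k(n-1)/(k-1)\rfloor$ for all large $n$. Otherwise $N_\alpha(n)=n+o(n)$. Since $\lambda\geq4$ exactly when $\alpha\leq1/9$, Theorem~\ref{radius} decides between the two cases in this range.

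\begin{corollary}
Let $0<\alpha\leq1/9$. Then $\lim_{n\to\infty}N_\alpha(n)/n>1$ if and only if $(1-\alpha)/(2\alpha)$ is a totally real weak Perron number.
\end{corollary}

Pankau \cite{pankau} proved that every Salem number has a \textit{power} that is the stretch factor of a pseudo-Anosov map. Above an absolute constant no power is needed.

\begin{corollary}
Every Salem number $\tau\geq14$ is the stretch factor of a pseudo-Anosov homeomorphism of a closed orientable surface.
\end{corollary}

\begin{proof}
The number $\lambda_\tau$ of Example~\ref{small} exceeds $4$, so it is the spectral radius of a connected bipartite graph. Thurston's construction \cite{thurston} turns such a graph into a closed translation surface, with one rectangle for each edge and one cylinder for each node. The product of the twists in the horizontal and the vertical cylinders is an affine homeomorphism whose derivative has trace $2-\lambda_\tau^2=-(\tau+1/\tau)$. The surface is not a torus, since $\tau$ is not quadratic. The map is therefore pseudo-Anosov, with stretch factor $\tau$.
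\end{proof}

\section{Related work}

Lind \cite{lind} proved that the nonzero spectral radii of nonnegative integer matrices are exactly the weak Perron numbers. In his setting each lattice point may choose its out-neighbors independently. In an undirected graph the choices must be mutual, and this is what Theorem~\ref{closing} provides.

Hoffman's conjecture that every totally real algebraic integer is a graph eigenvalue was proved by Estes \cite{estes}; see also \cite{beg}. Salez \cite{salez} showed that trees suffice. These constructions do not make the given number the largest eigenvalue. Shearer \cite{shearer} showed that spectral radii are dense in $[\sqrt{2+\sqrt5},\infty)$. The necessary conditions in Theorem~\ref{radius} are well known, and the problem of exact realization arises in \cite{jp,jtyzz}.

The closest result that we know of is Pankau's \cite{pankau}. He makes a symmetric matrix positive and integral by a rational rotation followed by a high power, and in this way obtains every totally real number field from Thurston's construction. The case of unbounded degrees in Corollary~\ref{field} can also be derived from his work. Taking a power changes the spectral radius, so that method gives neither Theorem~\ref{radius} nor a degree bound.

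In network science, Nicosia et al.\ \cite{nicosia} prescribe eigenvector centralities by choosing real weights on directed links. Bannister et al.\ \cite{bannister} exhibit graphs whose eigenvectors cannot be expressed by radicals.

Several ingredients of our proofs come from elsewhere. Assembling a finite graph from local pieces by solving linear matching equations goes back to Leighton \cite{leighton}, and was used for invariant measures by Bowen \cite{bowen}. The Gaussian measures in the Supplemental Material adapt the Gaussian waves on regular trees \cite{cghv,bs} to stars with unequal weights. The greedy choice of degrees in Claim~\ref{flat} resembles Shearer's. The use of scaled Chebyshev polynomials in Theorem~\ref{ratios} follows Robinson \cite{robinson}.

\section{Conclusions, Further Work, Open Problems.}

We have solved two inverse problems for undirected networks:
\begin{itemize}
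\item[(1).] The ratios of eigenvector centralities are exactly the positive totally real algebraic numbers, already for maximum degree at most $9$.
\item[(2).] The spectral radii $\lambda\geq4$ are exactly the totally real weak Perron numbers in that range.
\end{itemize}
We have not characterized the spectral radii between $2$ and $4$. By Example~\ref{small}, the best threshold in Theorem~\ref{radius} lies between $2.0096$ and $4$. We also do not know whether maximum degree $3$ suffices in Theorem~\ref{ratios}. Finally, our proof uses compactness and gives no explicit bound on the size of the graph. Such a bound would make the result on equiangular lines quantitative.

\newpage
\section*{Supplemental Material}

We fix a spectral tuple throughout, and all constants may depend on it. We first deduce Theorem~\ref{closing} from two lemmas about real arcs, and then prove the lemmas.

\section{Proof of Theorem~\ref{closing}}

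Let $\Omega\subset\R^{2d}$ be the set of arcs, and $\Omega'\subset\Omega$ the set of arcs with ratio in $(2/3,3/2)$. Both sets are open, convex and closed under reversal. For $e=(x,y)\in\Omega$ put
\[
|e|=2+\|x\|+\|y\|+1/x_1+1/y_1 .
\]
The center and any $k-1$ of the leaves identify the set of $k$-stars with an open subset of $\R^{kd}$. The resulting Lebesgue measure does not depend on which leaf is omitted. The phrase ``almost every star'' refers to this measure, for every $k$.

For an integer $j\geq2$ define
\[
T_j(x,y)=\Big(y,\frac{Dy-x}{j}\Big),\qquad R_j(t)=\frac{\lambda-1/t}{j}.
\]
Thus $T_j$ continues an arc through a star with center $y$, one leaf $x$ and $j$ equal leaves. If $e$ has ratio $t$, then $T_je$ has ratio $R_j(t)$. We need two facts.
\begin{itemize}
\item[(F1)] If $\lambda-2\leq j\leq\lambda$, then $R_j$ maps $(2/\lambda,\lambda/2)$ into $(1/2,2)$. Indeed, $\lambda/2<\lambda-1/t<\lambda$ and $\lambda/(\lambda-2)<2$. Note also that $[1/2,2]\subset(2/\lambda,\lambda/2)$.
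\item[(F2)] If $j=\lfloor\lambda\rfloor-1$, then $R_j$ maps $[1/2,2]$ into $(2/3,3/2)$. Indeed, $R_j(1/2)\geq\frac{\lambda-2}{\lambda-1}>\frac23$. Also $R_j(2)<\frac{j+3/2}{j}\leq\frac32$, because $\lambda<j+2$ and $j\geq3$.
\end{itemize}

\begin{lemma}\label{steer}
There is a compact set $\mathcal C\subset\Omega$, closed under reversal, such that every arc $e$ is taken into the interior of $\mathcal C$ by a composition of $O(\log|e|)$ maps $T_j$ with $\lambda-2\leq j\leq\lambda$.
\end{lemma}

\begin{lemma}\label{vanish}
Let $f_0,f_1:\Omega\to\R$ be Borel functions with $f_1(y,x)=-f_0(x,y)$ and $|f_s(e)|\leq|e|^C$ for some constant $C$. Suppose that for $s=0,1$ and almost every star,
\begin{equation}\label{starineq}
\sum_{m=1}^k f_s(x,y^m)\geq0 .
\end{equation}
Then $f_0=f_1=0$ almost everywhere on $\Omega'$.
\end{lemma}

Suppose now that Theorem~\ref{closing} fails for a rational arc $e^*$.

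\medskip
\noindent\textbf{Step 1: duality.} For a positive integer $N$, an \textit{$N$-arc} is a rational arc $(x,y)$, of side $s$ say, with $x\in N^{-1}\Lambda_s$ and $y\in N^{-1}\Lambda_{1-s}$. An \textit{$N$-star} is a rational star made of $N$-arcs. We let $N$ tend to infinity through values for which $e^*$ is an $N$-arc.

There are finitely many $N$-stars whose vectors all have norm at most $N$. Consider the problem of giving them nonnegative weights that balance one copy of $e^*$. This is a finite linear system with integer coefficients, with one equation for each pair of mutually reverse arcs. If it had a solution it would have a rational one, and clearing denominators would contradict the choice of $e^*$.

By Farkas' lemma there is a real function $\phi_N$ on $N$-arcs such that:
\begin{itemize}
\item[-] $\phi_N$ changes sign under reversal;
\item[-] the sum of $\phi_N$ over the arcs of each of these stars is nonnegative;
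\item[-] $\phi_N(e^*)>0$.
\end{itemize}
We set $\phi_N=0$ on arcs that do not appear in the system. Each argument below uses stars from a bounded set independent of $N$, so the norm restriction holds once $N$ is large.

Let $(x,y)$ be an $N$-arc of side $s$. Then $Dy-x\in N^{-1}\Lambda_s$. Suppose that $Dy-x=z^1+\cdots+z^j$, where $z^m\in N^{-1}\Lambda_s$ and $(y,z^m)\in\Omega$. The star $(y;x,z^1,\ldots,z^j)$ gives
\begin{equation}\label{split}
\phi_N(x,y)\leq\sum_{m=1}^j\phi_N(y,z^m),
\end{equation}
where the arcs on the right have side $1-s$. By rounding $j-1$ of the summands to the lattice, we can always choose all the $z^m$ within $O(1/N)$ of $(Dy-x)/j$. We call this an \textit{even split}.

\medskip
\noindent\textbf{Step 2: normalization.} Let $M_N$ be the maximum of $|\phi_N|$ over the $N$-arcs in $\mathcal C$. Fix $e\in\Omega$, and take a composition of $n=O(\log|e|)$ maps as in Lemma~\ref{steer}. By (F1), all the intermediate images of $e$ lie in the open set $\Omega$.

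Start at an $N$-arc $e'$ near $e$, and apply \eqref{split} repeatedly, using even splits and the same values of $j$. If $e'$ is close enough to $e$ and $N$ is large, then by continuity we end with at most $\lambda^n$ arcs, all in $\mathcal C$. Thus $\phi_N(e')\leq\lambda^nM_N$. The same argument applies to the reverse of $e$. So there is a constant $C$ such that every $e\in\Omega$ has a neighborhood on which
\begin{equation}\label{bound}
|\phi_N|\leq|e|^CM_N\qquad\text{for all large }N .
\end{equation}
Taking $e=e^*$ shows that $M_N>0$ for large $N$. We rescale so that $M_N=1$.

\medskip
\noindent\textbf{Step 3: the limit.} Let $\nu_s$ be the covolume of $\Lambda_s$. By \eqref{bound}, on each compact subset of $\Omega$ the functions $\phi_N$ are uniformly bounded for large $N$. The normalized counting measures of the lattices converge to Lebesgue measure. By weak compactness we can therefore pass to a subsequence and find locally bounded Borel functions $f_0,f_1$ such that
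\begin{equation}\label{weak}
\frac{\nu_0\nu_1}{N^{2d}}\sum_{N\text{-arcs }e\text{ of side }s}\phi_N(e)\,\psi(e)\ \longrightarrow\ \int_\Omega f_s\,\psi
\end{equation}
for every continuous $\psi$ with compact support in $\Omega$. Antisymmetry and \eqref{bound} pass to the limit. After a change on a null set we have $f_1(y,x)=-f_0(x,y)$ and $|f_s(e)|\leq|e|^{2C}$ everywhere.

We check \eqref{starineq}. Let $W\geq0$ be a continuous function with compact support in the set of $k$-stars. For large $N$,
\[
\frac{\nu_s\nu_{1-s}^{k-1}}{N^{kd}}\sum_{N\text{-stars of side }s}W(x;y^1,\ldots,y^k)\sum_{m=1}^k\phi_N(x,y^m)\ \geq\ 0 .
\]
Since $D\Lambda_s\subseteq\Lambda_{1-s}$, the center and any $k-1$ leaves range freely over their lattices. In the $m$-th term, sum first over $k-2$ free leaves other than $y^m$. This is a Riemann sum, and it converges uniformly in $(x,y^m)$ to the corresponding marginal of $W$. By \eqref{weak}, the whole expression tends to $\int W\sum_mf_s(x,y^m)$. As $W$ is arbitrary, \eqref{starineq} follows.

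By Lemma~\ref{vanish}, $f_0=f_1=0$ almost everywhere on $\Omega'$.

\medskip
\noindent\textbf{Step 4: the contradiction.} Since $M_N=1$ and $\mathcal C$ is closed under reversal, there are $N$-arcs $e_N\in\mathcal C$ with $\phi_N(e_N)=1$. Passing to a subsequence, we may assume that they have a common side $s$ and converge to $e=(w,x)\in\mathcal C$. The set $\mathcal C$ constructed in the proof of Lemma~\ref{steer} contains only arcs with ratio in $[1/2,2]$. So for $j=\lfloor\lambda\rfloor-1$, both $T_je$ and $T_j^2e$ lie in $\Omega'$, by (F2).

For $\varepsilon>0$, let $q_\varepsilon$ be the density of the difference of two independent uniform points in the ball of radius $\varepsilon$ about $0$ in $\R^d$. It is continuous and has compact support.

We randomize an even split of a vector $u\in N^{-1}\Lambda_a$, where $a\in\{0,1\}$, as follows. Choose $\eta^1,\ldots,\eta^j$ independently and uniformly among the points of $N^{-1}\Lambda_a$ in that ball. Add $\eta^m-\eta^{m+1}$ to the $m$-th summand, with indices taken modulo $j$. The sum is still $u$, and for large $N$ every summand is within $3\varepsilon$ of $u/j$. Counting lattice points in the intersection of two balls shows that each summand equals a given lattice point $z$ with probability
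\[
\nu_aN^{-d}\big(q_\varepsilon(z-u/j)+o(1)\big),
\]
uniformly in $u$ and $z$.

Apply \eqref{split} to $e_N$ with a randomized split, and then apply it in the same way to each of the $j$ resulting arcs. Fix $\varepsilon$ so small that, for large $N$, all the new arcs lie in one compact subset of $\Omega'$. Taking expectations, and using that $\phi_N$ is bounded there, we obtain
\[
1\leq j^2\,\frac{\nu_0\nu_1}{N^{2d}}\sum_{(y,z)}\phi_N(y,z)\,
q_\varepsilon\Big(y-\frac{Dx-w}{j}\Big)\,q_\varepsilon\Big(z-\frac{Dy-x}{j}\Big)+o(1).
\]
The sum is over $N$-arcs of side $s$. The product of the two kernels is a continuous function of $(y,z)$ with compact support in $\Omega'$. By \eqref{weak} and Step~3, the right side tends to $0$. This contradiction proves the theorem. \qed

\section{Proof of Lemma~\ref{steer}}

Write $e=(x^0,x^1)$ and define $x^{m+1}=(Dx^m-x^{m-1})/j_m$ for $m\geq1$, where
\[
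j_m=\begin{cases}\lceil\lambda\rceil-2&\text{if }x^m_1<1,\\ \lfloor\lambda\rfloor&\text{if }x^m_1\geq1.\end{cases}
\]
By (F1), $x_1^{m+1}/x_1^m\in(1/2,2)$ for all $m\geq1$.

\medskip
\noindent\textbf{The first coordinate.} For either value of $j$, the map $R_j$ is increasing and strictly concave, and it maps $[1/2,2]$ into its interior. So it has a unique fixed point in this interval, and its iterates converge to that point uniformly. Since $R_j(1)=(\lambda-1)/j$, the fixed point is greater than $1$ for $j=\lceil\lambda\rceil-2$ and less than $1$ for $j=\lfloor\lambda\rfloor$.

Hence there are constants $n_0$ and $\theta>1$ with the following property. In any run of consecutive steps with the same $j_m$, each step after the first $n_0$ multiplies the first coordinate by at least $\theta$ if it is below $1$, and by at most $1/\theta$ otherwise. The first run therefore ends after $O(\log|e|)$ steps. Every later run begins at a value in $(1/2,2)$. So from then on $1/\rho<x_1^m<\rho$, where $\rho=2^{n_0+1}$.

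\medskip
\noindent\textbf{The other coordinates.} Fix $i\geq2$, and put
\[
r=\frac{\lambda_i}{\lambda}\in(-1,1),\qquad \xi_m=\frac{x^m_i}{x^m_1},\qquad p_m=\frac{x_1^{m-1}}{\lambda x_1^m}.
\]
Then $p_1<1/2$, and $p_m<2/\lambda<1/2$ for $m\geq2$. Dividing the recurrence by $\lambda x^m_1$ gives $p_m\xi_{m-1}+(1-p_m)\xi_{m+1}=r\xi_m$, that is,
\begin{equation}\label{contract}
\xi_{m+1}-r\xi_m=-\frac{p_m}{1-p_m}\,(\xi_{m-1}-r\xi_m).
\end{equation}
Consider the positive definite form
\[
Q(\xi,\xi')=\xi^2+\xi'^2-2r\xi\xi'=(1-r^2)\xi^2+(\xi'-r\xi)^2,
\]
which is symmetric in its arguments. By \eqref{contract}, $Q(\xi_m,\xi_{m+1})\leq Q(\xi_{m-1},\xi_m)$, with equality only if $\xi_{m-1}=\xi_{m+1}=r\xi_m$. Equality in two consecutive steps would give $\xi_m=r^2\xi_m$, so all the terms involved would vanish.

This reasoning applies to any two parameters $p_m,p_{m+1}$ in the compact interval $[0,2/\lambda]$. Hence, after the first step, every two steps multiply $Q$ by at most a constant less than $1$. Initially $Q=O(|e|^4)$. So after $O(\log|e|)$ steps we have $|\xi_m|<1/\rho$ from then on.

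We can therefore take $\mathcal C$ to be the set of pairs $(x,y)$ with $x_1,y_1\in[1/\rho,\rho]$, with ratio in $[1/2,2]$, and with $|x_i|,|y_i|\leq1$ for all $i\geq2$. \qed

\section{Proof of Lemma~\ref{vanish}}

By \textit{flat} arcs and stars we mean the first coordinates of arcs and stars. Thus a flat star is a tuple $(a;b_1,\ldots,b_k)$ of positive reals with $\sum b_m=\lambda a$ and $2/\lambda<b_m/a<\lambda/2$. The maps $T_j$ act on flat arcs, with $\lambda$ in place of $D$. We begin with the flat version of the lemma.

\begin{claim}\label{flat}
Let $g$ be a locally bounded measurable function on flat arcs, with $g(b,a)=-g(a,b)$. Suppose that $\sum_m g(a,b_m)\geq0$ for almost every flat star. Then $g=0$ at almost every flat arc with ratio in $(2/3,3/2)$.
\end{claim}

\begin{proof}
Suppose that $e$ and $T_je$ are flat arcs, where $j\geq2$. For $(a,b)$ near $e$, consider the random star with center $b$, one leaf $a$, and further leaves
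\[
\frac{\lambda b-a}{j}+\eta_m-\eta_{m+1}\qquad(m\in\Z/j\Z).
\]
Here the $\eta_m$ are independent and uniform in $[-\varepsilon,\varepsilon]$. The law of this star is absolutely continuous on the set of stars that contain the arc $(b,a)$. Let $q_\varepsilon$ be the density of $\eta_1-\eta_2$. By Fubini's theorem, for small $\varepsilon$ and almost every $(a,b)$ near $e$,
\begin{equation}\label{average}
g(a,b)\leq j\int g(b,c)\,q_\varepsilon\Big(c-\frac{\lambda b-a}{j}\Big)\,dc .
\end{equation}

Call a flat arc \textit{negative} if $g<0$ almost everywhere on some neighborhood of it. The negative arcs form an open set, which has three further properties.
\begin{itemize}
\item[(1).] No arc of ratio $1$ is negative. This follows from antisymmetry.
\item[(2).] If $e$ is a flat arc and $T_je$ is negative, then $e$ is negative. This follows from \eqref{average}.
\item[(3).] If $e$, $T_je$ and $e'=T_{j'}T_je$ are flat arcs, and $e'$ is a Lebesgue point of $g$ with $g(e')<0$, then $e$ is negative.
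\end{itemize}
To prove (3), apply \eqref{average} twice. For almost every $(a,b)$ near $e$, the value $g(a,b)$ is at most
\[
jj'\iint g(c,c')\,q_\varepsilon\Big(c-\frac{\lambda b-a}{j}\Big)\,q_\varepsilon\Big(c'-\frac{\lambda c-b}{j'}\Big)\,dc\,dc' .
\]
At $(a,b)=e$ the kernel is a probability density of size $O(\varepsilon^{-2})$, supported within $O(\varepsilon)$ of $e'$. So the expression is negative at $e$ when $\varepsilon$ is small. For fixed $\varepsilon$ it is continuous in $(a,b)$, and (3) follows.

Now let $(b,c)$ be a flat arc with ratio $t\in I:=(2/\lambda,3/2)$. Put $j=j(t)=\lfloor(\lambda-1)/t\rfloor$. Then $j\geq2$ and
\[
\lambda-1\geq jt>\frac{j}{j+1}(\lambda-1)\geq\frac23(\lambda-1).
\]
Since $\lambda>4$, this gives
\[
1\leq\lambda-jt<\frac{\lambda+2}{3}<\frac\lambda2 .
\]
So $((\lambda-jt)b,b)$ is a flat arc, and $T_j$ maps it to $(b,c)$. We call it the \textit{parent} of $(b,c)$. Its ratio is $P(t)=1/(\lambda-jt)$, which again lies in $I$. At every discontinuity of $j(\cdot)$ we have $P(t)=1$. At all other points,
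\begin{equation}\label{expand}
\frac{d\log P(t)}{d\log t}=\frac{jt}{\lambda-jt}>\frac{2(\lambda-1)}{\lambda+2}>1 .
\end{equation}

Let $U$ be the set of those $t\in I$ that are ratios of negative arcs. It is open, $1\notin U$ by (1), and $P(U)\subseteq U$ by (2). Hence $U$ contains no discontinuity of $j(\cdot)$. By \eqref{expand}, $P$ maps every interval in $U$ onto an interval in $U$ whose logarithmic length is larger by at least a fixed factor. Since $I$ has finite logarithmic length, $U$ is empty.

If the claim failed, antisymmetry would give a Lebesgue point of $g$ with ratio in $(2/3,3/2)$ at which $g<0$. By (3) the parent of its parent would be negative, and $U$ would not be empty.
\end{proof}

To reduce the lemma to Claim~\ref{flat} we need a fact about polygons.

\begin{claim}\label{polygon}
Let $b_1,\ldots,b_k$ be positive reals, each less than the sum of the others. Then there are unit vectors $u_1,\ldots,u_k$ that span $\R^{k-1}$ and satisfy $\sum b_mu_m=0$.
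\end{claim}

\begin{proof}
For $k=3$ take the directions of the sides of a nondegenerate triangle. For $k>3$ assume $b_1\geq\cdots\geq b_k$, and choose $b$ slightly smaller than $b_{k-1}+b_k$. Then $b<b_1+b_2$, and both $(b_1,\ldots,b_{k-2},b)$ and $(b,b_{k-1},b_k)$ satisfy the hypothesis. By induction, the first tuple gives a closed polygon that spans $\R^{k-2}$. Replace its side of length $b$ by the other two sides of a triangle that extends into a new dimension.
\end{proof}

\noindent\textbf{Gaussian averaging.} Put $r_i=\lambda_i/\lambda\in(-1,1)$ for $i\geq2$. Given a flat arc $(a,b)$, define a random arc $(x,y)$ as follows. Set $(x_1,y_1)=(a,b)$. Independently for each $i\geq2$, let $(x_i/a,\,y_i/b)$ be a centered Gaussian pair with unit variances and correlation $r_i$. Define
\[
g(a,b)=\mathbb E\,[f_0(x,y)+f_1(x,y)] .
\]
The function $g$ is measurable, and the growth bound on $f_s$ makes it locally bounded. The function $f_0+f_1$ changes sign under reversal. Reversal also takes the random arc over $(a,b)$ to the one over $(b,a)$. Hence $g(b,a)=-g(a,b)$.

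Let $(a;b_1,\ldots,b_k)$ be a flat star. Each $b_m$ is less than $\lambda a/2$, which is half of the sum. So Claim~\ref{polygon} provides vectors $u_1,\ldots,u_k$. For each $i\geq2$ take standard Gaussians $\xi_i\in\R$ and $Z_i\in\R^{k-1}$, all independent, and set
\[
x_i=a\xi_i,\qquad y^m_i=b_m\Big(r_i\xi_i+\sqrt{1-r_i^2}\,\langle u_m,Z_i\rangle\Big).
\]
Then $\sum_my^m_i=r_i\lambda a\xi_i=\lambda_ix_i$. With $x_1=a$ and $y^m_1=b_m$ we thus obtain a random star. Each of its arcs $(x,y^m)$ has the law used to define $g(a,b_m)$, so
\begin{equation}\label{gauss}
\sum_mg(a,b_m)=\mathbb E\Big[\sum_mf_0(x,y^m)+\sum_mf_1(x,y^m)\Big].
\end{equation}

The linear map $(\xi_i,Z_i)\mapsto(x_i,y_i^1,\ldots,y_i^k)$ is injective, because the $u_m$ span $\R^{k-1}$. It is therefore a bijection onto the $k$-dimensional space $\{\sum_my_i^m=\lambda_ix_i\}$. Consequently the law of our random star is equivalent to Lebesgue measure on the stars that lie over the given flat star.

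By Fubini's theorem and \eqref{starineq}, for almost every flat star both sums on the right of \eqref{gauss} are almost surely nonnegative. So Claim~\ref{flat} applies to $g$. The left side of \eqref{gauss} thus vanishes for almost every flat star whose ratios all lie in $(2/3,3/2)$. It follows that, for $s=0,1$,
\begin{equation}\label{zero}
\sum_{m=1}^kf_s(x,y^m)=0\quad\text{for almost every star with all arcs in }\Omega'.
\end{equation}

\medskip
\noindent\textbf{Solving the functional equation.} Take $k=\lfloor\lambda\rfloor\geq4$. Every $(x,y)\in\Omega'$ is the last arc of a $k$-star with all arcs in $\Omega'$. Indeed, by (F2) we may take the other leaves equal to $(Dx-y)/(k-1)$. In the coordinates $(x,y^1,\ldots,y^{k-1})$, equation \eqref{zero} reads
\[
\sum_{m<k}f_s(x,y^m)+f_s\Big(x,\,Dx-\sum_{m<k}y^m\Big)=0 .
\]
Differentiate in the sense of distributions, once in a coordinate of $y^1$ and once in a coordinate of $y^2$. Only the last term survives. So all second derivatives of $f_s(x,y)$ in $y$ vanish on $\Omega'$. By antisymmetry the same holds for the second derivatives in $x$, and hence for all third derivatives.

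Since $\Omega'$ is convex, $f_s$ agrees almost everywhere on $\Omega'$ with a polynomial $\tilde f_s$ that is affine in each of $x$ and $y$. By continuity these polynomials satisfy $\tilde f_1(y,x)=-\tilde f_0(x,y)$, and they satisfy \eqref{zero} on every star with all arcs in $\Omega'$.

Write $\tilde f_s(x,y)=\tilde f_s(x,0)+L_s(x,y)$, with $L_s$ linear in $y$. For both $k=\lfloor\lambda\rfloor$ and $k=\lfloor\lambda\rfloor+1$ we have $\lambda/k\in(2/3,3/2)$. The star with $k$ equal leaves therefore gives
\[
k\,\tilde f_s(x,0)+L_s(x,Dx)=0
\]
for both values of $k$. This holds whenever $x_1>0$, and so identically. Thus $\tilde f_s(x,0)=0$ and $\tilde f_s(x,Dx)=0$ for $s=0,1$.

By antisymmetry, $\tilde f_0$ is then a bilinear form $\sum_{i,l}B_{il}x_iy_l$, and it satisfies $\tilde f_0(x,Dx)=\tilde f_0(Dx,x)=0$. Comparing coefficients gives
\[
\lambda_lB_{il}+\lambda_iB_{li}=0,\qquad \lambda_iB_{il}+\lambda_lB_{li}=0 .
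\]
For $i=l$ we get $B_{ii}=0$, because $\lambda_i\neq0$. For $i\neq l$ the system has determinant $\lambda_l^2-\lambda_i^2\neq0$, so $B_{il}=0$. Hence $\tilde f_0=\tilde f_1=0$. \qed

\end{document}
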